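# Clustering via Nearly Tight Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

LP-based clustering rests on the belief that an accurate relaxation can be turned into an accurate clustering. We prove a general form of this belief. Suppose that the standard relaxation of exemplar-based clustering is within a factor $1+\varepsilon$ of the optimum for every choice of center penalties. We show that a clustering within a factor $1+O(1/\log(1/\varepsilon))$ of the optimum can then be found in polynomial time. This holds for every metric and every fixed power of a metric, whatever the dimension and the number of clusters. An additive version holds for arbitrary bounded distances. The best previous guarantee for these metric instances that did not deteriorate with their size was the worst-case ratio $1.463\ldots$. Our algorithm follows directions of negative curvature of a smoothed LP objective, and tightness supplies such a direction until independent rounding becomes nearly free. Some loss is unavoidable: under the Unique Games Conjecture, the ratio $1+\sqrt\varepsilon/8$ cannot be achieved.

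## 1 Introduction

Exemplar-based clustering chooses a set of centers, pays a penalty for each of them, and assigns every object to its closest center [2]. Komodakis, Paragios and Tziritas [1] proposed to let the LP relaxation of this problem make the choice. They call a candidate stable if the relaxation keeps using it when its penalty is raised, and they fix stable candidates one at a time. On their synthetic example, the final cost is within 1% of the dual lower bound. This raises a basic question. If the relaxation is nearly tight, can a nearly optimal clustering always be found?

Tightness for the given penalties is not enough. The metric instances on which the ratio $1.463\ldots$ cannot be beaten [3] can be built from set systems that contain a partition into equal sets [4], and the relaxation is then exact. However, stabilities consult the relaxation for other penalties too. Forbidding a candidate amounts to raising its penalty, and fixing it amounts to setting its penalty to zero. The natural hypothesis is therefore that the relaxation is nearly tight for *all* penalties, with the distances held fixed.

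If the relaxation is exact for all penalties, sequential fixing works, because every candidate used by an optimal LP solution belongs to an optimal clustering. This argument does not tolerate errors. With a gap of $1+\varepsilon$, it loses a factor $1+\varepsilon$ for each center, even when the best candidate is fixed. The general-purpose rounding algorithm of [6] has an exponential loss of the same kind.

We show that the loss can be bounded in terms of $\varepsilon$ alone, and that it vanishes as $\varepsilon\to0$. Tightness implies that every fractional solution is the mean of a distribution over clusterings of almost the same cost. We cannot sample this distribution, and we never try to. We construct a smooth approximation of the LP objective whose Hessian has a negative inner product with the covariance of that distribution, unless the solution is already easy to round. The Hessian then has a negative eigenvalue, and its eigenvector can be computed. Moving along it changes all the candidates at once, so no error is paid per center.

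## 2 Clustering via the curvature of a smoothed linear program

Let $\mathcal V$ be a set of $n$ objects and $\mathcal C$ a set of candidate centers, with finite distances $d_{pq}\ge0$ and penalties $f_q\ge0$. A nonempty set $Q\subseteq\mathcal C$ has cost

$$E_f(Q)=\sum_{q\in Q}f_q+D(Q),\qquad D(Q)=\sum_{p\in\mathcal V}\min_{q\in Q}d_{pq}.$$

Its minimum is denoted by $\mathrm{OPT}(f)$. The formulation of [1] is the case $\mathcal C=\mathcal V$, with zero self-distances and with the diagonal entries of [1] as penalties. The relaxation is

$$\mathrm{LP}(f)=\min\Big\{\sum_q f_qy_q+\sum_{p,q}d_{pq}x_{pq}\ :\ \sum_qx_{pq}=1,\ \ 0\le x_{pq}\le y_q\le1\Big\}.$$

Write $y(R)=\sum_{q\in R}y_q$ and $B_p(t)=\{q:d_{pq}\le t\}$. For fixed $y$ with $y(\mathcal C)\ge1$, each object uses its closest unit of mass. The assignment cost is thus

$$D(y)=\sum_p\int_0^\infty\big(1-y(B_p(t))\big)^+\,dt,\tag{1}$$

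which equals $D(Q)$ when $y$ is the indicator of $Q$.

We call an instance **$\varepsilon$-tight** if

$$\mathrm{OPT}(f')\le \mathrm{LP}(f')+\varepsilon\max\{\mathrm{LP}(f'),\mathrm{LP}(f)\}\qquad\text{for all }f'\ge0.\tag{2}$$

This holds if the integrality gap is at most $1+\varepsilon$ for all penalties. It is weaker than that, since it ignores gaps that are negligible at the scale of the given instance. Throughout, $0<\varepsilon\le1/2$. An *efficient* algorithm is randomized, receives $\varepsilon$, and runs in time polynomial in the input size and $1/\varepsilon$.¹

**Theorem 1.** *Fix $z\ge1$, and let $d_{pq}=|pq|^z$ for a metric $|\cdot|$ on $\mathcal V\cup\mathcal C$. On every $\varepsilon$-tight instance, an efficient algorithm returns $Q$ with*

$$\mathbb E\,E_f(Q)\le\Big(1+\frac{c_z}{\ln(1/\varepsilon)}\Big)\mathrm{LP}(f),$$

*where $c_z$ depends only on $z$.*

**Theorem 2.** *Let $d_{pq}\in[0,1]$ be arbitrary, and suppose that $\mathrm{OPT}(f')\le\mathrm{LP}(f')+\varepsilon n$ for all $f'\ge0$. An efficient algorithm returns $Q$ with*

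$$\mathbb E\,E_f(Q)\le\mathrm{OPT}(f)+\frac{84\,n}{\ln(1/\varepsilon)}.$$

The algorithm need not know why the relaxation is tight. For example, let $d^0$ be any matrix whose relaxation is exact for all penalties. The hypothesis of Theorem 2 holds whenever $\sum_p\max_q|d_{pq}-d^0_{pq}|\le\varepsilon n/2$. This allows both noise and arbitrary outliers, and $d^0$ is never recovered.

### 2.1 Tightness and collisions

Both theorems are reduced to a problem on a family $\mathcal R$ of subsets of $\mathcal C$, with weights $w_R\ge0$ of total $W>0$. For $y\in[0,1]^{\mathcal C}$, put

$$L(y)=f\cdot y+\sum_{R\in\mathcal R}w_R\,(1-y(R))^+,$$

and write $L(Q)$ when $y$ is the indicator of a possibly empty set $Q$.

Our families come from cutting the integral (1) at thresholds $T_p$. For each $p$, we include the distinct balls $B_p(t)$ with $t<T_p$, each weighted by the length of its range of $t$. Then

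$$W=\sum_pT_p,\qquad L(Q)=f(Q)+\sum_p\min\{T_p,\min_{q\in Q}d_{pq}\},\qquad \min_yL(y)\le\mathrm{LP}(f).\tag{3}$$

A set of mass at most one should never receive two centers, since the second would be wasted. We say that the family has **collision rate at most $\varepsilon$** if, for every $y\in[0,1]^{\mathcal C}$, there is a random set $X\subseteq\mathcal C$ with $\Pr[q\in X]=y_q$ for all $q$ and

$$\sum_{R:\ y(R)\le1}w_R\,\mathbb E\,(|X\cap R|-1)^+\le\varepsilon W.\tag{4}$$

**Theorem 3.** *If the collision rate is at most $\varepsilon$, the algorithm of Fig. 1 is efficient and returns $Q$ with $\mathbb E\,L(Q)\le\min_yL(y)+84\,W/\ln(1/\varepsilon)$.*

The next two lemmas lead from tightness to (4). The first is the standard duality between integrality gaps and convex decompositions [5].

**Lemma 4.** *Suppose that $\mathrm{OPT}(f')\le f'\cdot a+b$ for all $f'\ge0$. Then there is a random nonempty set $Q$ with $\Pr[q\in Q]\le a_q$ for all $q$ and $\mathbb E\,D(Q)\le b$.*

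*Proof.* Minimizing $\mathbb E\,D(Q)$ subject to these bounds on the marginals is a linear program. Its dual is $\sup_{f'\ge0}(\mathrm{OPT}(f')-f'\cdot a)$, which is feasible and at most $b$. ∎

**Lemma 5.** *Let $X_0$ be a random set with marginals at most $y$, and put*

$$\operatorname{exc}(R)=\Pr[X_0\cap R=\emptyset]-(1-y(R))^+ .$$

*Then $\operatorname{exc}(R)\ge0$ for every $R$. Moreover, some random set $X$ with marginals exactly $y$ satisfies $\mathbb E(|X\cap R|-1)^+\le\operatorname{exc}(R)$ whenever $y(R)\le1$.*

*Proof.* The first claim is the union bound. Obtain $X\supseteq X_0$ by adding each absent candidate with the probability that corrects its marginal. Then

$$\mathbb E(|X\cap R|-1)^+=y(R)-\Pr[X\cap R\neq\emptyset]\le y(R)-\Pr[X_0\cap R\neq\emptyset].$$

The right side is $\operatorname{exc}(R)$ when $y(R)\le1$. ∎

### 2.2 The potential and its curvature

Set

$$N=\lfloor\varepsilon^{-1/6}\rfloor,\qquad \eta=1/N,\qquad \Lambda=\ln(N+1),$$

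so that $\frac16\ln(1/\varepsilon)\le\Lambda\le N$. Let $y^*$ minimize $L$, which is a linear program. Since $L(0)=W$, we have $f\cdot y^*\le W$.

**The SPARSIFY operation:** Round each $y_q^*$, independently and without bias, to a neighboring multiple of $N^{-2}$. Call the result $y^0$. A set $R\in\mathcal R$ is *narrow* if it contains at most $N^4$ candidates with $y^0_q>0$, and *wide* otherwise. Draw a reserve $Q_0$ that contains each $q$ independently with probability $\eta y^0_q$.

We have $\operatorname{Var}y^0_q\le\eta^2y_q^*$, and hence $\mathbb E|y^0(R)-y^*(R)|\le\eta\sqrt{y^*(R)}$. If $y^*(R)\le1$, the term $(1-y(R))^+$ therefore grows by at most $\eta$ in expectation. The same holds if $y^*(R)>1$, because then $(1-y^0(R))^+\le|y^0(R)-y^*(R)|/y^*(R)$. A wide set has $y^0(R)>N^2$, so $Q_0$ misses it with probability at most $e^{-N}\le\eta$. In summary,

$$\mathbb E\,L(y^0)\le L(y^*)+\eta W,\qquad \mathbb E\,f(Q_0)\le\eta W,\qquad \mathbb E\sum_{R\text{ wide},\ R\cap Q_0=\emptyset}w_R\le\eta W.\tag{5}$$

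Only the narrow sets remain. Let $L'$ be $L$ with the wide sets omitted.

We smooth the function $u^+$ by spreading its curvature over all scales between $\eta$ and $1$. Put $\psi(u)=0$ for $u\le0$, and

$$\psi(u)=\frac{(u+2\eta)\ln(1+u/\eta)-2u}{\Lambda}\qquad(0\le u\le1).$$

On $[0,1]$,

$$\Lambda\psi'(u)=\ln\Big(1+\frac u\eta\Big)-\frac u{u+\eta},\qquad \Lambda\psi''(u)=\frac u{(u+\eta)^2}\le\frac1{4\eta}.$$

Thus $\psi$ is convex and $\psi''$ is Lipschitz. Also, $0\le1-\psi'(u)\le(1+\ln(1/u))/\Lambda$. Integrating gives

$$u^+-2/\Lambda\le\psi(u)\le u^+\qquad(u\le1).\tag{6}$$

The function

$$\alpha(u)=\Lambda u\,\psi''(u)=\Big(\frac u{u+\eta}\Big)^2$$

is increasing on $[0,1]$ and at most $1$. From the same $\psi$ we build a concave function of a single coordinate,

$$\phi(s)=\Lambda\big[(1-s)\psi(1)-\psi(1-s)\big]\qquad(0\le s\le1).$$

It vanishes at $0$ and $1$, and $\phi'(0)=\int_0^1\alpha(u)\,du\le1$. Therefore

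$$0\le\phi(s)\le s,\qquad \phi''(s)\,s(1-s)=-\alpha(1-s)\,s.\tag{7}$$

With $h_R(y)=\sum_{q\in R}\phi(y_q)$, our potential is

$$G(y)=f\cdot y+\sum_{R\text{ narrow}}w_R\Big[\psi\big(1-y(R)\big)+\frac6\Lambda\big(1-e^{-h_R(y)}\big)\Big].$$

By (6) and (7),

$$L'(y)-2W/\Lambda\le G(y)\le L'(y)+6W/\Lambda.\tag{8}$$

Let $H(y)$ be the Hessian of $G$ restricted to the coordinates with $0<y_q<1$, and put $\theta=\eta W/(\Lambda|\mathcal C|)$. The following lemma is the core of the argument. It says that when negative curvature runs out, independent rounding is nearly free.

**Lemma 6.** *Suppose that the collision rate is at most $\varepsilon$. Let $y\in[0,1]^{\mathcal C}$ vanish wherever $y^0$ does, and suppose that $H(y)$ has no eigenvalue below $-\theta$. Then*

$$\sum_{R\text{ narrow}}w_R\Big[\prod_{q\in R}(1-y_q)-(1-y(R))^+\Big]\le3\eta W.$$

*Proof.* Take $X$ as in (4), and let $\Sigma$ be the covariance matrix of its indicator vector. This matrix is positive semidefinite, has diagonal $y_q(1-y_q)$, and is supported on the fractional coordinates. Hence

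$$\Lambda\langle\nabla^2G(y),\Sigma\rangle\ge-\Lambda\theta\operatorname{tr}\Sigma\ge-\eta W.\tag{9}$$

We now bound the left side from above, one narrow set at a time. Fix $R$ and write

$$Y=y(R),\qquad Z=|X\cap R|,\qquad m_R=\sum_{q\in R}\alpha(1-y_q)\,y_q .$$

*The concave term.* The Hessian of $1-e^{-h_R}$ is $e^{-h_R}(\nabla^2h_R-\nabla h_R\nabla h_R^{\top})$. By (7), $\langle\nabla^2h_R,\Sigma\rangle=-m_R$ and $h_R\le Y$. This term therefore contributes at most $-6e^{-Y}m_R$ per unit of weight.

*The convex term.* Its contribution is $\Lambda\psi''(1-Y)\operatorname{Var}Z$, which is zero if $Y\ge1$. Suppose that $Y<1$. Since $Z\le N^4$,

$$\operatorname{Var}Z=Y(1-Y)+\mathbb E\,Z(Z-1)\le Y(1-Y)+N^4\,\mathbb E(Z-1)^+ .$$

The contribution is thus at most

$$\alpha(1-Y)\,Y+\frac{N^5}{4}\,\mathbb E(Z-1)^+ .$$

We have $1-Y\le1-y_q$ for every $q\in R$, and $\alpha$ is increasing. Hence $\alpha(1-Y)Y\le m_R\le3e^{-Y}m_R$.

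Summing over $R$, and using (4), (9) and $N^5\varepsilon\le\eta$, we obtain

$$3\sum_{R\text{ narrow}}w_R\,e^{-y(R)}m_R\le\eta W+\frac{\eta W}4.\tag{10}$$

It remains to compare the bracket in the statement with $e^{-Y}m_R$. If some $q\in R$ has $y_q>1-\eta$, the bracket is at most $\eta$. Otherwise $\alpha(1-y_q)\ge1/4$ throughout $R$, so $m_R\ge Y/4$. The bracket is then at most

$$e^{-Y}-(1-Y)^+\le Ye^{-Y}\le4e^{-Y}m_R .$$

By (10), the weighted sum is at most $\eta W+\frac53\eta W\le3\eta W$. ∎

**The DESCEND operation:** Suppose that $H(y)$ has a unit eigenvector $v$ with eigenvalue below $-\theta$. Extend $v$ by zeros, and choose its sign so that $\nabla G(y)\cdot v\le0$. Put $J=40N^8W$. Replace $y$ by $y+tv$, where $t$ is the largest number in $(0,\theta/J]$ that keeps $y$ in the unit cube. Coordinates equal to $0$ or $1$ never move again.

```
1: y* ← a minimizer of L over the unit cube;
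2: (y, Q0) ← SPARSIFY(y*);
3: while H(y) has an eigenvalue below −θ do
4:     y ← DESCEND(y);
5: end
6: Q1 ← each candidate q independently with probability y_q;
7: return Q0 ∪ Q1;
```

**Fig. 1:** The rounding algorithm.

**Lemma 7.** *DESCEND never increases $G$, and it is applied at most $\mathrm{poly}(N,|\mathcal C|)$ times.*

*Proof.* For a narrow set, $\sum_{q\in R}|v_q|\le N^2$. The Lipschitz constant of $\psi''$ is at most $N^2/\Lambda$, and $|\phi'|\le\Lambda$. Along the line $y+tv$, the third derivative of $\psi(1-y(R))$ is therefore at most $N^8/\Lambda$ in absolute value, and

$$|h_R'|\le\Lambda N^2,\qquad|h_R''|\le N,\qquad|h_R'''|\le N^2 .$$

The third derivative of $1-e^{-h}$ is $e^{-h}(h'''-3h'h''+h'^3)$. Since $\ln2\le\Lambda\le N$, the second derivative of $G$ along the line is $J$-Lipschitz. For $t\le\theta/J$, this gives

$$G(y+tv)\le G(y)-\frac{\theta t^2}2+\frac{Jt^3}6\le G(y)-\frac{\theta t^2}3.$$

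A step with $t<\theta/J$ makes a new coordinate integral, which happens at most $|\mathcal C|$ times. Every other step lowers $G$ by at least $\theta^3/(3J^2)=W/\mathrm{poly}(N,|\mathcal C|)$. Finally, $G\ge0$, and $G(y^0)\le(|\mathcal C|+10)W$ because $y^*_q=0$ whenever $f_q>W$. ∎

*Proof of Theorem 3.* Let $y$ be the final point. By (8) and Lemma 7, $L'(y)\le L(y^0)+8W/\Lambda$. By Lemma 6, $\mathbb E[L'(Q_1)\mid y^0,y]\le L'(y)+3\eta W$. Adding the three losses in (5) gives

$$\mathbb E\,L(Q_0\cup Q_1)\le L(y^*)+6\eta W+\frac{8W}\Lambda\le L(y^*)+\frac{14W}{\Lambda}\le L(y^*)+\frac{84W}{\ln(1/\varepsilon)}.\qquad∎$$

### 2.3 Arbitrary bounded distances

*Proof of Theorem 2.* Take $T_p=1$, so that $W=n$. We verify (4) for a given $y$.

If $y(\mathcal C)<1$, let $X$ contain at most one candidate, namely $q$ with probability $y_q$. Otherwise, $\mathrm{OPT}(f')\le f'\cdot y+D(y)+\varepsilon n$ for all $f'\ge0$. Lemma 4 gives a random set $X_0$ with marginals at most $y$ and

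$$\sum_Rw_R\operatorname{exc}(R)=\mathbb E\,D(X_0)-D(y)\le\varepsilon n .$$

Lemma 5 then yields (4).

To make the output nonempty, run Fig. 1 once for every $q_0\in\mathcal C$, with $f_{q_0}$ replaced by zero. Add $q_0$ to the result, and keep the cheapest of these clusterings. The collision rate does not depend on the penalties. When $q_0$ belongs to an optimal clustering, the modified function $L$ has minimum at most $\mathrm{OPT}(f)-f_{q_0}$. Theorem 3 and (3) complete the proof. ∎

### 2.4 Metric distances

For a multiplicative guarantee we need thresholds whose sum is $O(\mathrm{OPT}(f))$. Cutting at these thresholds must neither make the problem cheaper nor destroy tightness.

Let $\rho_{pq}$ be the largest $r$ such that

$$\sum_{p'\in\mathcal V}\Big[\big((r-|pp'|)^+\big)^z-|p'q|^z\Big]^+\le f_q.\tag{11}$$

The left side is continuous, nondecreasing and unbounded in $r$, so equality holds at $r=\rho_{pq}$. Put $\rho_p=\min_q\rho_{pq}$, let $c(p)$ be a candidate attaining this minimum, and let $P=\sum_p\rho_p^z$.

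**Lemma 8.** *We have $|p\,c(p)|\le\rho_p$ and $|\rho_p-\rho_{p'}|\le|pp'|$ for all objects $p,p'$. Moreover, $P\le3^z\,\mathrm{OPT}(f)$.*

*Proof.* At $r=|pq|$, all terms of (11) vanish by the triangle inequality. This gives the first claim. If $r$ satisfies (11) for $p$, then $r-|pp''|$ satisfies it for $p''$. This gives the second.

For the third, let $T$ be a nonempty optimal cluster with center $q$, and let $A=\sum_{p\in T}|pq|^z$. For $p,p'\in T$ we have $\rho_p\le(\rho_p-|pp'|)^++|pq|+|p'q|$, and so

$$\rho_p^z\le3^{z-1}\Big[\big((\rho_p-|pp'|)^+\big)^z+|pq|^z+|p'q|^z\Big].$$

By (11), the first term in the bracket sums to at most $f_q+A$ over $p'\in T$. Averaging over $p'$ and summing over $p$ gives $\sum_{p\in T}\rho_p^z\le3^{z-1}(f_q+3A)$. Now sum over the clusters. ∎

**The COMPLETE operation:** Let $|pQ|$ be the distance from $p$ to $Q$, which is infinite for $Q=\emptyset$. Define

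$$\tilde E(Q)=f(Q)+\sum_p\min\{\rho_p,|pQ|\}^z .$$

As long as some $q\notin Q$ can be added without increasing $\tilde E$, add it.

**Lemma 9.** *COMPLETE turns any set $Q$ into a clustering of cost at most $\tilde E(Q)$. In particular, $\mathrm{OPT}(f)\le\tilde E(\emptyset)=P$.*

*Proof.* It suffices to show that the final set $Q'$ has $|pQ'|\le\rho_p$ for every $p$. Suppose that this fails for some $p$. The function $g_{p'}=\min\{\rho_{p'},|p'Q'|\}$ is 1-Lipschitz and has $g_p=\rho_p$. Hence $g_{p'}\ge(\rho_p-|pp'|)^+$.

Adding $q=c(p)$ would save $\sum_{p'}(g_{p'}^z-|p'q|^z)^+$, which is at least $f_q$ by equality in (11). So $c(p)$ already belongs to $Q'$. This contradicts $|p\,c(p)|\le\rho_p$. ∎

The remaining difficulty is that a vector $y$ with small truncated cost may leave some objects very far from a full unit of mass. Tightness says little about such a vector. We therefore add mass to it, without pushing any relevant ball above mass one.

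**Lemma 10.** *Let the instance be $\varepsilon$-tight, and let $0<\gamma\le1/2$. The family with thresholds $T_p=((1-\gamma)\rho_p)^z$ has collision rate at most $3\varepsilon(10/\gamma)^z$.*

*Proof.* Fix $y\in[0,1]^{\mathcal C}$ and put $K=5/\gamma$. Visit the objects in any order. If the current mass within metric distance $K\rho_p$ of $p$ is less than one, raise the coordinate $c(p)$ until that mass equals one. Let $\bar y\in[0,1]^{\mathcal C}$ be the result.

*We claim that every $R$ in the family with $y(R)\le1$ has $\bar y(R)\le1$.* Let $R$ be the ball of metric radius $r<(1-\gamma)\rho_{p'}$ around $p'$. If no coordinate of $R$ was raised, there is nothing to prove. Otherwise, let $p$ be the last object to raise one, so that $c(p)\in R$. By Lemma 8,

$$\rho_{p'}\le\rho_p+|pp'|\le2\rho_p+r .$$

Hence $r\le\rho_{p'}\le2\rho_p/\gamma$. Every candidate in $R$ is therefore within $\rho_p+2r\le K\rho_p$ of $p$. That larger ball had mass exactly one just after $p$ was visited, and $R$ gained nothing afterwards. This proves the claim.

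For $\bar y$, the integrand in (1) vanishes when $t\ge(K\rho_p)^z$. In particular, $D(\bar y)\le K^zP$. By (2) and $\mathrm{LP}(f)\le P$, Lemma 4 applies with

$$a=(1+\varepsilon)\bar y,\qquad b=(1+\varepsilon)D(\bar y)+\varepsilon P .$$

Let $X_0$ be the resulting random set with probability $1/(1+\varepsilon)$, and the empty set otherwise. Its marginals are at most $\bar y$, and the probability of missing any ball has grown by at most $\varepsilon$. Measuring excess with respect to $\bar y$, we get

$$\sum_p\int_0^{(K\rho_p)^z}\operatorname{exc}(B_p(t))\,dt\le b+\varepsilon K^zP-D(\bar y)\le3\varepsilon K^zP .$$

By Lemma 5 and the claim, some random set $\bar X$ with marginals $\bar y$ satisfies

$$\sum_{R:\ y(R)\le1}w_R\,\mathbb E(|\bar X\cap R|-1)^+\le3\varepsilon K^zP .$$

Keep each $q\in\bar X$ with probability $y_q/\bar y_q$. This gives marginals $y$ and creates no collisions. Since $W=(1-\gamma)^zP\ge2^{-z}P$, the lemma follows. ∎

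*Proof of Theorem 1.* By Lemma 8 and (2), $P\le2\cdot3^z\,\mathrm{LP}(f)$. If $P=0$ or $\varepsilon>(3\cdot10^z)^{-4}$, apply COMPLETE to the empty set. The cost is at most $P$, which suffices for a suitable $c_z$.

Otherwise, take $\gamma=\varepsilon^{1/(2z)}\le1/2$. By Lemma 10, the collision rate is at most $3\cdot10^z\sqrt\varepsilon\le\varepsilon^{1/4}$. Run Fig. 1 with the parameter $\varepsilon^{1/4}$, and apply COMPLETE to its output $Q$. By (3),

$$\tilde E(Q)\le L(Q)+(1-(1-\gamma)^z)P\le L(Q)+z\gamma P .$$

By Theorem 3 and Lemma 9, the expected final cost is at most

$$\mathrm{LP}(f)+\Big(\frac{336}{\ln(1/\varepsilon)}+z\gamma\Big)P .$$

Since $z\gamma\le2z^2/\ln(1/\varepsilon)$, the theorem follows. ∎

## 3 Related work

For unrestricted metrics, the approximation threshold is now known to be $1.463\ldots$ [3, 7, 8]. Ratios close to one have required specific structure, such as low dimension [9], or separation conditions that make the relaxation exact [10, 11]. Theorem 1 assumes only that the relaxation is accurate.

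Carr and Vempala [5] turn a rounding algorithm into a convex decomposition. Carr, Haddadan and Phillips [6] ask what can be done when only the gap is known to be small. For 0–1 programs with gap at most $g$ under all nonnegative costs, they obtain the factor $g^s$, where $s$ is the support size of the fractional solution. For clustering, our results remove the dependence on $s$ and give a factor that tends to one with $g$. In general, estimating an optimum can be easier than finding a comparable solution [12].

The closest analogue we know is the theorem of Barto and Kozik [13]. For constraint languages of bounded width, they turn a $(1-\varepsilon)$-satisfiable instance into an assignment that violates an $O(\log\log(1/\varepsilon)/\log(1/\varepsilon))$ fraction of the constraints. Their hypothesis concerns a whole language, whereas ours concerns one distance matrix.

Several ingredients are borrowed. Using the covariance of unknown integral solutions to justify each step of a walk is the idea of Bansal's discrepancy algorithm [14]. Pesenti and Vladu [15] steer such walks by the Hessian of a regularized objective. Spreading curvature logarithmically over scales is the device of Yamada and Watanabe [16]. The combination of convex set terms and concave coordinate terms resembles a Bethe free energy [17]. The radii (11) and the COMPLETE operation adapt ideas of Mettu and Plaxton [18] and of Jain et al. [19]. The main new steps are the curvature inequality of Lemma 6 and the transfer of tightness in Lemma 10.

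## 4 Hardness results

One might hope for the ratio $1+O(\varepsilon)$, since a clustering of that quality exists. We rule this out using the following result [20, 21]. Under the Unique Games Conjecture, for every sufficiently small $\delta>0$, it is NP-hard to distinguish multigraphs in which some cut leaves at most a $\delta$ fraction of the edges uncut from those in which every cut leaves at least a $\sqrt\delta/2$ fraction uncut.

**Theorem 11.** *Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every sufficiently small fixed $\varepsilon$, no efficient algorithm has expected cost at most $(1+\sqrt\varepsilon/8)\,\mathrm{OPT}(f)$ on all $\varepsilon$-tight metric instances.*

*Proof.* Put $\delta=\varepsilon/2$. Take the $n$ edges of the graph as objects and its vertices as candidates. An edge is at distance $1$ from its endpoints and at distance $3$ from all other vertices. Two distinct edges, or two distinct vertices, are at distance $2$. This is a metric. Let $f_q$ be the degree of $q$. A cut edge then contributes $2$ to the cost and an uncut edge contributes $3$, so

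$$E_f(Q)=2n+\#\{\text{edges not cut by }Q\}.\tag{12}$$

Suppose that a cut $(A,B)$ leaves at most $\delta n$ edges uncut. We show that the instance is $\varepsilon$-tight. Given $y$ with $y(\mathcal C)\ge1$, draw $s$ uniformly from $(0,1)$ and let

$$X=\{u\in A:y_u\ge s\}\cup\{v\in B:y_v\ge1-s\}.$$

This set has marginals $y$, and it misses each cut edge $uv$ with probability $(1-y_u-y_v)^+$.

If $X$ is empty with positive probability, then $\max_Ay+\max_By<1$, so every outcome lies within one side. In that case, take a distribution on one-sided sets with marginals $y$ that minimizes the probability of the empty set. This probability is zero. Otherwise, since $y(\mathcal C)\ge1$, some outcome has at least two elements, and one of them could be transferred to an empty outcome. A one-sided set still misses $uv$ with probability $1-y_u-y_v$.

Thus $X$ can be taken nonempty, with every cut edge paying its fractional cost in expectation. Each uncut edge pays at most $2$ more. Since $\mathrm{LP}(f')\ge n$, we obtain for all $f'\ge0$

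$$\mathrm{OPT}(f')\le\mathrm{LP}(f')+2\delta n\le(1+\varepsilon)\mathrm{LP}(f').$$

By (12), $\mathrm{OPT}(f)\le(2+\delta)n$. For small $\delta$, the supposed algorithm would therefore leave at most $0.4\sqrt\delta\,n$ edges uncut in expectation. By Markov's inequality, it would leave fewer than $\sqrt\delta\,n/2$ uncut with probability at least $1/5$. This distinguishes the two cases. ∎

## 5 Conclusions

When the clustering relaxation stays accurate under every change of penalties, its accuracy can be converted into a nearly optimal clustering, with a loss that does not depend on the number of centers. This supports the principle behind LP-based stabilities, although the algorithm that achieves it differs from the one in [1].

The guarantee is asymptotic, and our constants give no useful bound at $\varepsilon=1\%$. Under the assumptions of Theorem 11, the best possible loss lies between the orders $\sqrt\varepsilon$ and $1/\log(1/\varepsilon)$, and we have not determined it. We also leave open whether Theorem 1 holds for arbitrary unbounded distances.

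## Footnotes

¹ The algorithms are described in real arithmetic. Eigenvectors, radii and function values are needed only to inverse-polynomial accuracy on the scale of the instance, so polynomially many bits suffice.
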